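# Sharp error of matrix-free posterior approximation for Bayesian linear inverse problems with eigenvalue decay $j^{-p}$, $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large Gaussian posteriors are usually approximated from a limited number $k$ of products with the prior-preconditioned Hessian. The known bounds for Golub–Kahan approximations do not say how small the error can be made. We determine the minimax error, with its leading constant, in the Förstner distance and the Kullback–Leibler divergence when the Hessian eigenvalues decay like $j^{-p}$ with $1<p\le2$. We assume exact arithmetic, dimension at least $k^3$, a prior precision parameter $\lambda\gtrsim k^{-p}$, and polynomial upper bounds on $\lambda$ and the data. The lower bound holds for every randomized adaptive algorithm, whatever Gaussian it returns. It is attained by a block Krylov method, whose upper bound holds for all $p>1/2$ and needs no eigenvalue gaps. For $p>2$ we prove the matching lower bound only for a restricted class of outputs and for $\lambda\gg k^{-p}$.

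## 1 Introduction

Many imaging and calibration tasks ask for an unknown $x\in\mathbb R^n$ that is seen only through noisy linear measurements. We consider the model $y\,|\,x\sim\mathcal N(Gx,\Gamma)$ with prior $x\sim\mathcal N(0,\lambda^{-1}\Sigma)$, where $\Gamma$ and $\Sigma$ are positive definite. In the variable $\Sigma^{-1/2}x$ the posterior is
$$
\pi=\mathcal N\big((\lambda+A)^{-1}g,\ (\lambda+A)^{-1}\big),\qquad A=\Sigma^{1/2}G^\top\Gamma^{-1}G\Sigma^{1/2},\quad g=\Sigma^{1/2}G^\top\Gamma^{-1}y .
$$
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the prior-preconditioned Hessian $A$. A product with $A$ costs one forward and one adjoint solve, so the number of such products is the natural measure of work.

The best rank-$k$ update of the prior covariance comes from the likelihood-informed subspace (LIS), spanned by $k$ leading eigenvectors of $A$ [21]. Since these are not available, one turns to Krylov subspaces. Li [15] runs $k$ steps of a quotient-space Golub–Kahan bidiagonalization (Q-GKB), which replaces $A$ by its compression $\widehat A_k$ to $\operatorname{span}\{g,\dots,A^{k-1}g\}$. The accuracy theorem in [15, §4.2] bounds the Förstner distance $d_F$ between the covariances and the Kullback–Leibler (KL) divergence:
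$$
d_F\le\frac{\gamma_k}{\lambda},\qquad D_{\rm KL}(\widehat\pi_k\|\pi)\le\frac1{2\lambda}\Big(\zeta_k+\frac{\|g\|^2\gamma_k^2}{\lambda(\lambda+\gamma_k)}\Big). \tag{1.1}
$$
Here $\zeta_k=\operatorname{Tr}(A-\widehat A_k)$ and $\gamma_k=\|A-\widehat A_k\|_F$. A KL bound of this form was obtained earlier by Saibaba, Chung and Petroske [20]. Statistical contraction rates for related approximations are proved in [22].

The estimates (1.1) have three limitations. First, they give no rate, and there need not be one. If $\mu_1=\mu_2$, a leading eigenvector is orthogonal to the whole Krylov subspace, so $d_F\ge\log(1+\mu_1/\lambda)$ for every $k$. Second, $\zeta_k\ge\sum_{j>k}\mu_j$, whereas the LIS error is quadratic in the discarded eigenvalues. Third, they do not tell whether another use of $k$ products would do better.

Randomized Krylov methods have near-optimal guarantees for low-rank approximation [18, 17, 7], with unspecified constants and logarithmic factors. Lower bounds for adaptive algorithms come from a decomposition of Wishart matrices [5, 23] or from a reduction to block Krylov methods [8, 1, 9]. These results identify orders of growth. We are not aware of a published sharp constant for posterior approximation.

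In this paper we find that constant for $\mu_j\approx j^{-p}$. A prefactor in the decay law can be absorbed into $\Sigma$ and $\lambda$. The contributions are as follows.

- For $p>1/2$ and $\lambda\gtrsim k^{-p}$, a block Krylov method attains an explicit error $\mathcal R(k,\lambda)$ with high probability (Theorem 3.3). Eigenvalues may be repeated, and the term containing $g$ is exponentially small in $k$.
- For $1<p\le2$, $\lambda\gtrsim k^{-p}$ and $n\ge k^3$, no randomized adaptive algorithm using $k$ Hessian products has asymptotically smaller worst-case expected error (Theorem 4.4). Its output may be any Gaussian distribution.
- For $p>2$ and $\lambda\gg k^{-p}$, the same lower bound holds for algorithms that do not extrapolate beyond their queries. Q-GKB and our method both belong to this class.

In particular, for $1<p\le2$, fixed $\lambda$, bounded $g$ and $n\ge k^3$, the minimax errors are
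$$
d_F^2\sim\frac{\kappa_p\,k^{1-2p}}{(2p-1)\lambda^2},\qquad D_{\rm KL}\sim\frac{\kappa_p\,k^{1-2p}}{4(2p-1)\lambda^2},\qquad \kappa_p=\frac38\Big(\frac2\pi\int_0^{\pi/2}\cos^{2/p}t\,dt\Big)^{-2p}. \tag{1.2}
$$
The KL bound in (1.1) is at least of order $k^{1-p}$ in this setting. With $\kappa_p$ replaced by $1$, (1.2) is the error of the rank-$k$ LIS covariance. Thus $\kappa_p$ is the exact price of having to find the informed directions; for example, $\kappa_2=3\pi^4/128\approx2.28$.

Two ideas are borrowed. The description of Krylov methods by constrained equilibrium measures is due to Kuijlaars and Beckermann [14, 3], following Rakhmanov [19]. Conditioning a random matrix on adaptive queries through a Schur complement is due to Braverman, Hazan, Simchowitz and Woodworth [5]. We replace their Wishart matrix by an ensemble with power-law spectrum, and their identity in law by a stochastic domination. A congruence then transfers the domination to a subspace about which the algorithm has no directional information.

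Section 2 describes the error in spectral terms. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes, and the technical lemmas are proved in Appendix A. Arithmetic is exact throughout.

## 2 Spectral structure of the approximation error

Let $\widehat\pi=\mathcal N(\widehat x,(\lambda+\widehat A)^{-1})$ be any nondegenerate Gaussian, and let $1+e_i$ be the eigenvalues of the pencil $(\lambda+A,\lambda+\widehat A)$. Our two losses are
$$
\mathcal L_F:=d_F^2=\sum_i\psi_F(e_i),\qquad \mathcal L_{KL}:=2D_{\rm KL}(\widehat\pi\|\pi)=\sum_i\psi_{KL}(e_i)+\|\widehat x-(\lambda+A)^{-1}g\|^2_{\lambda+A},
$$
where $\psi_F(e)=\log^2(1+e)$ and $\psi_{KL}(e)=e-\log(1+e)$. We omit the subscript when a statement holds for both.

The function $\psi$ decreases on $(-1,0]$ and increases on $[0,\infty)$. By Cauchy interlacing, restricting the pencil to a subspace therefore cannot increase $\sum_i\psi(e_i)$. Also, $\psi(e)/e^2$ decreases on $(0,\infty)$. Define
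$$
\mathcal F=\{f\in C^2[0,\infty):\ f(0)=f'(0)=0,\ f'\ge0,\ |f''|\le2\}.
$$
Every $f\in\mathcal F$ satisfies $f(x)\le x^2$ and $f'(x)\le2x$. The functions $f_\ell(x)=\ell^2\psi(x/\ell)$ belong to $\mathcal F$ and increase with $\ell>0$.

For a subspace $\mathcal V$ with orthonormal basis $Q$, the Nyström approximation and its remainder are
$$A_{\mathcal V}=AQ(Q^\top AQ)^\dagger Q^\top A,\qquad S_{\mathcal V}=A-A_{\mathcal V}.$$
The following facts are standard.

**Proposition 2.1.** *Let $P$ be the orthogonal projector onto $A^{1/2}\mathcal V$. Then $S_{\mathcal V}=A^{1/2}(I-P)A^{1/2}$. This matrix decreases as $\mathcal V$ grows, and $0\preceq S_{\mathcal V}\preceq(I-QQ^\top)A(I-QQ^\top)$. If $\widehat A=A_{\mathcal V}$, then $\sum_i\psi(e_i)\le\operatorname{Tr}\psi(S_{\mathcal V}/\lambda)$.*

*Proof.* The formula for a projector gives the identity. Hence $w^\top S_{\mathcal V}w=\min_{v\in\mathcal V}(w-v)^\top A(w-v)$, which proves monotonicity. Taking $v=QQ^\top w$ gives the upper bound. Finally, the $e_i$ are the eigenvalues of $(S_{\mathcal V},\lambda+A_{\mathcal V})$, and $\lambda+A_{\mathcal V}\succeq\lambda I$. ∎

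We now define the limiting error. Let $\sigma$ be the measure with $\sigma((x,\infty))=x^{-1/p}$, and let $\omega_\alpha$ be the arcsine distribution on $[0,\alpha]$. Put
$$c_p=\Big(\int x^{1/p}d\omega_1\Big)^{-p},\qquad a(s)=c_ps^{-p}.$$
Then $\int_0^\infty\omega_{a(s)}((x,\infty))\,ds=\int(c_pt/x)^{1/p}d\omega_1(t)=x^{-1/p}$. Therefore
$$
\sigma=\nu_*+\rho_*,\qquad \nu_*=\int_0^1\omega_{a(s)}\,ds,\qquad \rho_*=\int_1^\infty\omega_{a(s)}\,ds .
$$
Such mixtures of equilibrium measures go back to [6]. Here $\nu_*$ will be the part of the rescaled spectrum that $k$ products capture, and $\rho_*$ the part they miss. With $\bar\lambda=k^p\lambda$, define
$$
\mathcal R(k,\lambda)=k\int\psi(x/\bar\lambda)\,d\rho_*(x)=k\bar\lambda^{-2}\int f_{\bar\lambda}\,d\rho_* . \tag{2.1}
$$
Since $\int x^2d\omega_\alpha=3\alpha^2/8$ and $\kappa_p=3c_p^2/8$, we have $\int x^2d\rho_*=\kappa_p/(2p-1)$ for $p>1/2$. Letting $\bar\lambda\to\infty$ in (2.1) gives the expressions in (1.2).

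For a measure $\nu$, write $U^\nu(x)=-\int\log|x-t|\,d\nu(t)$ and $\mathcal E(\nu)=\int U^\nu d\nu$. We use the classical formula
$$
U^{\omega_\alpha}(x)=-\log(\alpha/4)-h_\alpha(x)\quad(x\ge0), \tag{2.2}
$$
where $h_\alpha=0$ on $[0,\alpha]$ and $h_\alpha(x)=2\operatorname{arccosh}\sqrt{x/\alpha}$ for $x>\alpha$.

Call a finite positive measure $\nu$ *regular* if $\nu\le\sigma$ and $\nu(J)\le C|J|^{1/2}$ for all intervals $J$. Since $\omega_\alpha(J)\le2(|J|/\alpha)^{1/2}$, the measure $\nu_*$ is regular. For measures of equal mass, set
$$D(\nu',\nu)^2=\int_0^\infty\Big|\int e^{itx}d(\nu'-\nu)(x)\Big|^2e^{-t}\,\frac{dt}{t},$$
which is convex in $\nu'$.

In the next two lemmas, $\nu$ is regular with mass $L$. For $z\in[0,\infty)^N$ we write $\nu_z=\frac LN\sum_i\delta_{z_i}$ and $\Delta(z)=\prod_{i<j}|z_i-z_j|$. The first lemma uses a familiar smoothing argument for log-gases; see [16].

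**Lemma 2.2.** *(a) As $N\to\infty$, uniformly in $z$,*
$$2(L/N)^2\log\Delta(z)\le\mathcal E(\nu)-2\int U^\nu d\nu_z-D(\nu_z,\nu)^2+o(1).$$
*(b) Given $R,\varepsilon>0$, there is $d>0$ with the following property. If $\nu'$ is a positive measure on $[0,\infty)$ of mass $L$ and $D(\nu',\nu)\le d$, then $|\int f\,d(\nu'-\nu)|\le\varepsilon$ for every 1-Lipschitz $f$ that is constant on $[R,\infty)$.*

For $0<v<L$, let $\chi(v)=\inf\{x:\nu((x,\infty))\le v\}$ and $\Psi=\chi^{-1/p}$. From $\nu\le\sigma$ we get
$$\Psi(v)\ge v,\qquad \Psi(v')-\Psi(v)\ge v'-v\quad(v'>v). \tag{2.3}$$
Put $v_i=(i-\frac12)L/N$. Call $u\in\mathbb R^N$ *admissible* if $\Psi(v_i)\le u_i\le\Psi(v_i)+L/N$ and $u_{i+1}-u_i\ge L/(2N)$ for all $i$.

**Lemma 2.3.** *Let $p>1/2$, let $u$ be admissible, and put $z_i=u_i^{-p}$. Then $z_i\ge c\,((N-i+1)/N)^2$, where $c>0$ depends only on $\nu$ and $p$. Uniformly in $u$ as $N\to\infty$, we have $\nu_z\to\nu$ weakly and $2(L/N)^2\log\Delta(z)\ge-\mathcal E(\nu)-o(1)$.*

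## 3 Block Krylov approximation of the posterior

### 3.1 The method and its captured spectrum

We combine a wide shallow block, which removes the largest eigenvalues, with a narrow deep block, which determines the constant. The mean is computed by Nyström-preconditioned conjugate gradients, as in [10].

**Algorithm 1.** *Input:* integers $r,b,q$.

1. Draw independent standard Gaussian matrices $\Omega_0\in\mathbb R^{n\times2r}$ and $\Omega\in\mathbb R^{n\times b}$.
2. Set $\mathcal V=\operatorname{range}[\Omega_0,A\Omega_0,\Omega,A\Omega,\dots,A^q\Omega]$ and $\widehat A=A_{\mathcal V}$.
3. Starting from zero, run $r$ conjugate gradient steps on $(\lambda+A)x=g$ with preconditioner $\lambda+\widehat A$. Call the result $\widehat x$.

*Output:* $\widehat\pi=\mathcal N(\widehat x,(\lambda+\widehat A)^{-1})$.

The method uses at most $5r+b(q+1)$ products with $A$. In the original variables, the starting blocks are rescaled prior samples. To analyze the deep block we need an anticoncentration bound.

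**Lemma 3.1.** *Let $\phi$ be a nonzero multilinear form in $m$ independent standard Gaussian vectors. Then $\mathbb P(\phi^2\le e^{-8m}\,\mathbb E\phi^2)\le e^{-m}$.*

Let $X=\operatorname{diag}(x_1,\dots,x_n)\succeq0$, $m=bq$, and
$$K=X^{3/2}[\Omega,X\Omega,\dots,X^{q-1}\Omega].$$
For a set $J$ of $m$ rows, put $\nu_J=m^{-1}\sum_{j\in J}\delta_{x_j}$. If $K$ has full rank, the Cauchy–Binet formula shows that $w(J)=\det(K_J)^2/\det(K^\top K)$ is a probability distribution. Let $P$ be the projector onto the range of $K$. Differentiating the Cauchy–Binet formula for $\det(K^\top(I+tf(X))K)$ at $t=0$ gives
$$
\sum_jf(x_j)P_{jj}=m\sum_Jw(J)\int f\,d\nu_J . \tag{3.1}
$$
The following result shows that $\nu_J$ concentrates near $\nu_*$.

**Proposition 3.2.** *Let $p>1/2$ and $d>0$. For each sufficiently large $q$ there is $\delta>0$ with the following property. Suppose that $b$ is even, $n\ge m/\delta$, and*
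$$x_j\le(1+\delta)(j/m)^{-p}\quad(j\le n),\qquad x_j\ge(1-\delta)(j/m)^{-p}\quad(j\le m/\delta).$$
*Then, with probability at least $1-2e^{-m}$, $K$ has full rank and $\mathcal J=\{J:D(\nu_J,\nu_*)>d\}$ satisfies $w(\mathcal J)\le e^{-m}$.*

*Proof.* Below, $C$ depends only on $p$, and $\varepsilon_q$ denotes quantities that tend to zero as $q\to\infty$. Group the columns of $K$ by starting vector and apply the Laplace expansion. Distinct terms contain distinct square-free monomials in the entries of $\Omega$, and these monomials are orthonormal. Hence
$$
\mathbb E\det(K_J)^2=\prod_{j\in J}x_j^3\sum_{J_1,\dots,J_b}\ \prod_{l=1}^b\Delta(x_{J_l})^2, \tag{3.2}
$$
where the sum runs over ordered partitions of $J$ into classes of size $q$.

We first bound the contribution of $\mathcal J$. By (2.2), $U^{\nu_*}=\ell-h$, where $\ell$ is constant and $h=\int_0^1h_{a(s)}ds$. The function $h$ is nonnegative, nondecreasing, of logarithmic growth, and zero on the support of $\rho_*$. Since $J$ has no repeated indices,
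$$
\int h\,d\nu_J\le\int_0^\infty h((1+\delta)u^{-p})\,du=(1+\delta)^{1/p}\int h\,d\sigma=(1+\delta)^{1/p}\big(\ell-\mathcal E(\nu_*)\big).
$$
Apply Lemma 2.2(a) to each class and use the convexity of $D^2$. For $J\in\mathcal J$, every partition satisfies
$$\prod_l\Delta(x_{J_l})^2\le\exp\big(mq[-\mathcal E(\nu_*)-d^2+\varepsilon_q+C\delta]\big).$$
Moreover, $\sum_j\log\max(x_j,1)\le Cm$ and $\sum_j\min(x_j,1)^3\le Cm$. The sum of $\prod_{j\in J}x_j^3$ over all sets $J$ and all their partitions is therefore at most $e^{Cm}m^m/(q!)^b\le e^{Cm}b^m$. Thus
$$
\mathbb E\sum_{J\in\mathcal J}\det(K_J)^2\le e^{Cm}b^m\exp\big(mq[-\mathcal E(\nu_*)-d^2+\varepsilon_q+C\delta]\big). \tag{3.3}
$$

Next we construct one set with a large determinant. Use the notation of Lemma 2.3 with $\nu=\nu_*$ and $N=q$. For each $i\le q$, take the $b$ indices $j$ with $j/m\in(\Psi(v_i),\Psi(v_i)+1/q]$. These groups are disjoint by (2.3); let $J_0$ be their union.

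Assign the lower half of each group bijectively to the classes $1,\dots,b/2$, and the upper half bijectively to the other classes. This gives $((b/2)!)^{2q}\ge(b/2e)^m$ partitions. In each of them, the numbers $j/m$ of any one class form an admissible tuple.

For fixed $q$, the admissible tuples form a compact set on which the coordinates are distinct and positive. So if $\delta$ is small in terms of $q$, all indices in $J_0$ are at most $m/\delta$, and replacing $(j/m)^{-p}$ by $x_j$ changes $\log\Delta$ by at most $1$. Lemma 2.3 and (3.2) now give
$$
\mathbb E\det(K_{J_0})^2\ge e^{-Cm}b^m\exp\big(mq[-\mathcal E(\nu_*)-\varepsilon_q]\big). \tag{3.4}
$$

Apply Markov's inequality to (3.3), and Lemma 3.1 to $\det K_{J_0}$, which is multilinear in the rows of $\Omega$. With probability at least $1-2e^{-m}$,
$$w(\mathcal J)\le\frac{\sum_{J\in\mathcal J}\det(K_J)^2}{\det(K_{J_0})^2}\le\exp\big(m[C-q(d^2-\varepsilon_q-C\delta)]\big).$$
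This is at most $e^{-m}$ for large $q$ and small $\delta$. ∎

### 3.2 Accuracy of the approximate posterior

We assume that
$$
n\ge k/\delta,\qquad j^p\mu_j\le1+\delta\quad(\delta k<j\le n),\qquad j^p\mu_j\ge1-\delta\quad(\delta k<j\le k/\delta). \tag{3.5}
$$
This condition allows repeated eigenvalues and leaves the leading $\delta k$ eigenvalues unrestricted.

**Theorem 3.3.** *Let $p>1/2$ and $\varepsilon,\lambda_0>0$. There is $\delta>0$ such that, for every sufficiently large $k$, one can choose $r,b,q$ with $5r+b(q+1)\le k$ and the following property. If (3.5) holds, then with probability at least $1-e^{-\delta k}$, Algorithm 1 satisfies*
$$
\mathcal L_F\le(1+\varepsilon)\mathcal R_F(k,\lambda),\qquad \mathcal L_{KL}\le(1+\varepsilon)\mathcal R_{KL}(k,\lambda)+e^{-\delta k}\|g\|^2/\lambda
$$
*for all $\lambda\ge\lambda_0k^{-p}$. The parameters and the threshold for $k$ depend only on $p,\varepsilon,\lambda_0$, and $k$.*

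*Proof.* By rotational invariance we may take $A$ diagonal. Write $S=S_{\mathcal V}$. Fix $0<\theta<1/12$ and let $r=\lfloor\theta k\rfloor$. Given $q\ge1/\theta$, let $b$ be the largest even integer allowed by the budget. For large $k$ we have $(1-6\theta)k\le m=bq\le k$.

Let $P_0$ project onto the range of $A\Omega_0$. By [11, Corollary 10.9], if $4\le r\le n/2$, then with probability at least $1-6e^{-r}$,
$$\|(I-P_0)A\|_2\le26\mu_{r+1}+12\Big(r^{-1}\sum_{j>r}\mu_j^2\Big)^{1/2}.$$
For $\delta\le\theta$, Proposition 2.1 then gives
$$\|S\|_2\le\Lambda k^{-p},\qquad\Lambda=\Lambda(p,\theta). \tag{3.6}$$

Choose $\beta\in(0,1)$ with $\beta\Lambda^2\le\theta$, and put $r'=\lceil\beta m\rceil$ and $R=2\beta^{-p}$. We require $\delta\le\beta/2$, so that $r'\ge\delta k$, and $q\ge R^2/\theta$. Set $x_j=m^p\mu_j$ for $j>\delta k$, and $x_j=(j/m)^{-p}$ otherwise. Define $K$ and $P$ from these numbers.

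Let $P'$ project onto the sum of the range of $K$ and the first $r'$ coordinate directions. This subspace would be the same if the true leading eigenvalues had been used in $K$. It is therefore contained in $A^{1/2}\mathcal V$ plus an $r'$-dimensional space. Put $Y=\operatorname{diag}(0,\dots,0,x_{r'+1},\dots,x_n)$, so that $\|Y\|_2\le R$. Proposition 2.1, Weyl's inequalities and (3.6) give, for all $f\in\mathcal F$,
$$\operatorname{Tr}f(m^pS)\le r'\Lambda^2+\operatorname{Tr}f\big((I-P')Y(I-P')\big).$$

The Krylov structure implies $\operatorname{rank}((I-P')YP')\le b$. Applying Jensen's trace inequality to the convex function $f(x)+x^2$, we obtain
$$
\operatorname{Tr}f\big((I-P')Y(I-P')\big)\le\operatorname{Tr}\big((I-P')f(Y)\big)+\|(I-P')YP'\|_F^2\le\sum_jf_R(x_j)(1-P_{jj})+bR^2,
$$
where, in this proof only, $f_R(x)=f(\min(x,R))$. Since $f_R$ is nondecreasing,
$$\sum_jf_R(x_j)\le m(1+\delta)^{1/p}\int f_R\,d\sigma .$$
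The last integral is bounded uniformly over $\mathcal F$ because $p>1/2$.

Now choose $d$ by Lemma 2.2(b), and then $q$ and $\delta$ by Proposition 3.2. On the event of that proposition, (3.1) gives
$$\sum_jf_R(x_j)P_{jj}\ge m(1-e^{-m})\Big(\int f_R\,d\nu_*-\theta\Big)\qquad\text{for all }f\in\mathcal F.$$
Collecting the terms, for small $\delta$ and large $k$,
$$\operatorname{Tr}f(m^pS)\le m\Big(\int f\,d\rho_*+5\theta\Big)\qquad\text{for all }f\in\mathcal F.$$

This includes $f(x)=x^2$. Since $f(tx)-f(x)\le(t^2-1)x^2$ for $t\ge1$, it follows that
$$\operatorname{Tr}f(k^pS)\le k\Big(\int f\,d\rho_*+C_p\theta\Big).$$
Take $f=f_{\bar\lambda}$, and note that $\int f_{\bar\lambda}d\rho_*\ge\int f_{\lambda_0}d\rho_*>0$. For small $\theta$, Proposition 2.1 and (2.1) yield $\sum_i\psi(e_i)\le(1+\varepsilon)\mathcal R$.

Finally, (3.6) places the spectrum of the preconditioned system in $[1,1+\Lambda/\lambda_0]$. The standard conjugate gradient estimate bounds the mean term by $4e^{-c_0r}\|g\|^2/\lambda$, where $c_0>0$ depends only on $\Lambda/\lambda_0$. The total failure probability is at most $6e^{-r}+2e^{-m}$. Decreasing $\delta$ completes the proof. ∎

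## 4 Optimality among adaptive algorithms

A *$k$-product algorithm* knows $\lambda$ and $g$. It chooses vectors $v_1,\dots,v_k$ successively, as measurable functions of its random seed and the earlier replies, and it receives each $Av_i$. It then returns any nondegenerate Gaussian $\mathcal N(\widehat x,(\lambda+\widehat A)^{-1})$.

We call the algorithm *non-extrapolating* if $w^\top\widehat Aw\le w^\top A_{\mathcal V}w$ for all $w$ orthogonal to $\mathcal V=\operatorname{span}\{v_i\}$. Both Q-GKB and Algorithm 1 have this property.

Every positive definite $A$ and every $g$ arise from an inverse problem: take $G=\Gamma^{1/2}A^{1/2}\Sigma^{-1/2}$ and $y=\Gamma^{1/2}A^{-1/2}g$. It therefore suffices to construct $A$.

### 4.1 A random Hessian with power-law spectrum

Fix $p>1$, $\theta\in(0,1)$ and an integer $L\ge3$. Put
$$\eta=a(L+\theta),\qquad \bar a=2a(\theta),\qquad \Theta(\alpha)=\Big(\frac{c_p}{\alpha+\eta}\Big)^{1/p},\qquad \xi=-\Theta'.$$
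Then $\Theta(0)=L+\theta$. For $s\in\{\theta,1+\theta\}$, define
$$
\rho_s=\int_0^{a(s)-\eta}\omega_\alpha\,\xi(\alpha)\,d\alpha=\int_s^{L+\theta}\omega_{a(u)-\eta}\,du,\qquad W(x)=\int_0^\infty h_\alpha(x)\,\xi(\alpha)\,d\alpha .
$$
The function $\xi$ is bounded. It is also dominated by its value for $\eta=0$, which is the mixing density of $\sigma$. Hence $\rho_s$ is regular with mass $L+\theta-s$, and $\rho_{1+\theta}\le\rho_*$. By monotone convergence,
$$
\lim_{\theta\to0}\lim_{L\to\infty}\ \sup_{f\in\mathcal F}\int f\,d(\rho_*-\rho_{1+\theta})=\lim_{\theta\to0}\lim_{L\to\infty}\int x^2d(\rho_*-\rho_{1+\theta})=0. \tag{4.1}
$$

The form of the potential $W$ changes at $p=2$.

**Lemma 4.1.** *There is a positive measure $\tau$ on $(\eta,\infty)$ such that*
$$
W(x)=(L+\theta)\log(1+x/\eta)+\int\big[\log(1+x/\eta)-\log(1+x/t)\big]\,d\tau(t)\qquad(1<p\le2),
$$
$$
W(x)=\int\log(1+x/t)\,d\tau(t)\qquad(p>2).
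$$

Let $\mathbb G_s$ be the probability distribution of $N_s=(L+\theta-s)k$ points $x_1>\dots>x_{N_s}>0$ with density proportional to $\Delta(x)\exp(-k\sum_iW(x_i))$. Using the notation of Lemma 2.3 for $\nu=\rho_s$, put $j_i=\lceil k\Psi(v_i)\rceil$. These integers are distinct by (2.3). Define the box
$$\mathcal B_s=\{x:\ |(j_i/k)^px_i-1|\le k^{-4}\text{ for all }i\}.$$

**Lemma 4.2.** *Fix $\theta$ and $L$. There is $c_1>0$ such that, for all large $k$:*

*(a) $j_i\le k^3$ for all $i$, and $\mathbb G_s(\mathcal B_s)\ge e^{-o(k^2)}$;*

*(b) on $\mathcal B_s$ we have $x_1\le\bar a$ and $\sum_ix_i\le k(1+\int_\theta^\infty a(u)\,du)$;*

*(c) for each $f\in\mathcal F$, $\ \mathbb G_s\big(\sum_if(x_i)<k(\int f\,d\rho_s-\theta)\big)\le e^{-c_1k^2}$.*

Let $X$ be a random positive definite matrix of order $Lk$ with density proportional to $\exp(-k\operatorname{Tr}W(X))$. By the Weyl integration formula, its eigenvalues have law $\mathbb G_\theta$.

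### 4.2 The part of the Hessian that remains unknown

Suppose that a deterministic adaptive rule queries $X$ with $k$ orthonormal vectors spanning $\mathcal V$. Given the transcript, the density of $X$ is the original density restricted to the affine space of consistent matrices and renormalized. This follows by induction from Fubini's theorem, since each query is fixed once the earlier replies are known.

In a basis adapted to $\mathcal V\oplus\mathcal V^\perp$, write
$$X=\begin{pmatrix}T&B\\B^\top&S+B^\top T^{-1}B\end{pmatrix}.$$
The transcript determines $T$ and $B$, while $S$ ranges over the positive definite matrices of order $N'=(L-1)k$. For $t>0$,
$$
\det(X+t)=\det(T+t)\det(S+t+R_t),\qquad R_t=t\,B^\top T^{-1}(T+t)^{-1}B\succeq0. \tag{4.2}
$$
In the Loewner order, $R_t$ increases with $t$ and $R_t/t$ decreases. Define
$$Z=F^{-1}SF^{-1},\qquad F=(I+R_\eta/\eta)^{1/2}\ \text{ if }p\le2,\qquad F=I\ \text{ if }p>2 .$$
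Using the transcript, choose a $k$-dimensional subspace $\mathcal Y\subset\mathcal V^\perp$ that contains the range of $B^\top$. Let $Z_{\mathcal Y}$ be the compression of $Z$ to $\mathcal Y$.

The next result is the key step. It shows that $Z$ is large whatever the queries are, and that for $p\le2$ almost none of it lies in $\mathcal Y$.

**Proposition 4.3.** *For all large $k$, uniformly over the query rule:*

*(a) for each $f\in\mathcal F$, $\ \mathbb P\big(\operatorname{Tr}f(Z)<k(\int f\,d\rho_{1+\theta}-\theta)\big)\le e^{-c_1k^2}$;*

*(b) if $p\le2$, then $\mathbb P\big(\log\det(I+Z_{\mathcal Y})>2\eta(L+\theta)k\big)\le e^{-\eta(L+\theta)k^2}$.*

*Proof.* Condition on the transcript, and put $M_t=F^{-1}(t+R_t)F^{-1}$. By (4.2) and Lemma 4.1, the density of $Z$ is proportional to $e^{-k\Phi(Z)}$, with $\Phi$ as follows.

If $p>2$, then $M_t\succeq tI$ and $\Phi(Z)=\int\log\det(I+M_t^{-1}Z)\,d\tau$.

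If $p\le2$, then $M_\eta=\eta I$. The two monotonicity properties of $R_t$ give $\eta I\preceq M_t\preceq tI$ for $t\ge\eta$, and
$$
\Phi(Z)=(L+\theta)\log\det(I+Z/\eta)+\int\big[\log\det(I+Z/\eta)-\log\det(I+M_t^{-1}Z)\big]\,d\tau . \tag{4.3}
$$

(a) The gradient of $\log\det(I+M^{-1}Z)$ with respect to $Z$ is $(M+Z)^{-1}$. Hence, in both cases, $\Phi(Z)-\operatorname{Tr}W(Z)$ is nonincreasing in the Loewner order.

Integrate out the eigenvectors of $Z$. The ordered eigenvalues $z$ then have a density relative to $\mathbb G_{1+\theta}$ that is proportional to
$$\int\exp\big(-k(\Phi-\operatorname{Tr}W)(O\operatorname{diag}(z)O^\top)\big)\,dO,$$
where $dO$ is Haar measure. This function is nondecreasing in every $z_i$.

We use the continuous FKG inequality [13]. It states that coordinatewise nondecreasing functions are nonnegatively correlated under any density $\varphi$ satisfying
$$\varphi(x\vee x')\,\varphi(x\wedge x')\ge\varphi(x)\,\varphi(x').$$
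The density of $\mathbb G_{1+\theta}$ satisfies this condition because each factor $(x_i-x_j)_+$ does, as also noted in [2]. Consequently, every increasing event is at least as likely for $z$ as it is under $\mathbb G_{1+\theta}$. Lemma 4.2(c) now gives (a).

(b) Let $\Pi$ project onto $\mathcal Y$, and put $Z'=(Z^{-1}+\Pi)^{-1}\preceq Z$. The map $Z\mapsto Z'$ sends the positive definite cone injectively into itself. Inversion on symmetric matrices of order $N'$ has Jacobian $\det(Z)^{-N'-1}$, so this map has Jacobian $\det(I+Z_{\mathcal Y})^{-N'-1}$. Also,
$$
\det(Z'+\eta)=\det Z'\cdot\det(I+\eta Z^{-1}+\eta\Pi)\le\frac{\det(Z+\eta)\,(1+\eta)^k}{\det(I+Z_{\mathcal Y})}.
$$
Since $M_t\succeq\eta I$, the integral in (4.3) is nondecreasing in $Z$. Therefore
$$\Phi(Z)-\Phi(Z')\ge(L+\theta)\big[\log\det(I+Z_{\mathcal Y})-\eta k\big].$$
The image of the map has probability at most one. Changing variables, we obtain
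$$1\ge e^{-\eta(L+\theta)k^2}\ \mathbb E\det(I+Z_{\mathcal Y})^{(L+\theta)k-N'-1}.$$
The exponent equals $k+\theta k-1$, which is at least $k$ for large $k$. Markov's inequality proves (b). ∎

### 4.3 The minimax error

We can now bound the error of every algorithm from below.

**Theorem 4.4.** *Let $p>1$ and $\varepsilon,\lambda_0>0$. Let $k$ be sufficiently large in terms of these parameters, and let $n\ge k^3$, $g\in\mathbb R^n$ and $\lambda\ge\lambda_0k^{-p}$. Fix either loss $\mathcal L$.*

*(a) If $p\le2$, then for every $k$-product algorithm there is a positive definite $A$ such that*
$$|j^p\mu_j-1|\le k^{-4}\quad(1\le j\le n),\qquad \mathbb E\,\mathcal L\ge(1-\varepsilon)\mathcal R(k,\lambda).$$
*The expectation is over the seed of the algorithm.*

*(b) If $p>2$ and $\lambda_0$ is sufficiently large in terms of $p$ and $\varepsilon$, the same holds for every non-extrapolating $k$-product algorithm.*

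*Proof.* Take $A=\operatorname{diag}(k^{-p}X,A_0)$. Here $A_0$ is diagonal, and its entries are the $j^{-p}$ with $j\le n$ and $j$ not among the indices $j_i$ of $\mathcal B_\theta$. Let $\mathcal B$ be the event that the spectrum of $X$ lies in $\mathcal B_\theta$. On $\mathcal B$, the matrix $A$ has the required eigenvalues.

It suffices to bound $\mathbb E[\mathcal L\,|\,\mathcal B]$ uniformly over deterministic algorithms, because we may then average over the seed. A product with $A$ can be simulated by one product with $X$. After orthogonalizing these queries and adding unused ones if necessary, we are in the setting of Section 4.2.

Put $f=f_{\bar\lambda}$. Since $\mathbb P(\mathcal B)\ge e^{-o(k^2)}$, the exceptional events in Proposition 4.3 have conditional probability $o(1)$ given $\mathcal B$. On $\mathcal B$ we also have $\|Z\|_2\le\|S\|_2\le\|X\|_2\le\bar a$.

(a) Let $\mathcal U$ be the orthogonal complement of $\mathcal Y$ in $\mathcal V^\perp$, and let $N''=(L-2)k$ be its dimension. Let $Y$ be the compression of $X$ to $\mathcal U$. Since $B$ vanishes on $\mathcal U$ and $F$ is the identity there, $Y$ is also the compression of $Z$.

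Restricting the pencil to $\mathcal U$ bounds $\mathcal L$ from below by the covariance loss of a pencil $(I+Y/\bar\lambda,\ \widehat P)$, where $\widehat P\succ0$ is determined by the transcript. Rotations of $\mathcal U$ preserve the transcript, the density of $X$, and the event $\mathcal B$. We may therefore replace $Y$ by $OYO^\top$ and average over a Haar matrix $O$. Put $\bar y=\operatorname{Tr}Y/N''$.

For the KL loss, this average equals
$$(1+\bar y/\bar\lambda)\operatorname{Tr}\widehat P^{-1}-N''+\log\det\widehat P-\log\det(I+Y/\bar\lambda).$$
Minimizing over $\widehat P$ gives $N''\log(1+\bar y/\bar\lambda)-\log\det(I+Y/\bar\lambda)$. This is at least $\operatorname{Tr}\psi_{KL}(Y/\bar\lambda)-N''\bar y^2/(2\bar\lambda^2)$.

For the Förstner loss we use $d_F(P_1,P_2)\ge\|\log P_1-\log P_2\|_F$ [4, Theorem 6.1.4]. With $E=\log(I+Y/\bar\lambda)$, the average of $\|OEO^\top-\log\widehat P\|_F^2$ is at least $\|E\|_F^2-(\operatorname{Tr}E)^2/N''$. Moreover, $0\le\operatorname{Tr}E\le\operatorname{Tr}Y/\bar\lambda$.

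In both cases,
$$
\bar\lambda^2\,\mathbb E[\mathcal L\,|\,\mathcal B]\ge\mathbb E\big[\operatorname{Tr}f(Y)-(\operatorname{Tr}Y)^2/N''\ \big|\ \mathcal B\big]. \tag{4.4}
$$
Since $\operatorname{Tr}Y\le\operatorname{Tr}X$, Lemma 4.2(b) bounds the subtracted term by $C_\theta k/(L-2)$, with $C_\theta$ independent of $L$.

Pad the eigenvalues of $Y$ with zeros. By interlacing they lie below the corresponding eigenvalues of $Z$, and the differences sum to $\operatorname{Tr}Z_{\mathcal Y}$. Hence, on $\mathcal B$,
$$
\operatorname{Tr}f(Y)\ge\operatorname{Tr}f(Z)-2\bar a\operatorname{Tr}Z_{\mathcal Y}\ge\operatorname{Tr}f(Z)-2\bar a(1+\bar a)\log\det(I+Z_{\mathcal Y}).
$$
We have $\operatorname{Tr}f(Y)\ge0$ always, and $\eta(L+\theta)=c_p(L+\theta)^{1-p}$. Proposition 4.3 and (4.4) therefore give
$$
\frac{\bar\lambda^2}{k}\,\mathbb E[\mathcal L\,|\,\mathcal B]\ge\int f\,d\rho_{1+\theta}-\theta-4\bar a(1+\bar a)c_p(L+\theta)^{1-p}-\frac{C_\theta}{L-2}-o(1).
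$$
Choose $\theta$ small, then $L$ large, then $k$ large. By (4.1), and because $p>1$, the right side exceeds $\int f\,d\rho_*$ minus any prescribed positive number. This is uniform in $\bar\lambda$. Since $\int f\,d\rho_*\ge\int f_{\lambda_0}d\rho_*>0$, (2.1) proves (a).

(b) Restrict the pencil to $\mathcal V^\perp$, viewed inside the first block of $A$. This subspace is orthogonal to all actual queries. The actual queries lie in the sum of $\mathcal V$ and the second block. Non-extrapolation and the monotonicity in Proposition 2.1 thus show that the restriction of $k^p\widehat A$ is bounded above by $B^\top T^{-1}B$. On $\mathcal B$, this matrix is at most $\bar aI$.

The numbers $e_i$ of the restricted pencil therefore dominate the eigenvalues of $S/(\bar\lambda+\bar a)$. Since $\psi(e)/e^2$ decreases and $Z=S$,
$$\bar\lambda^2\mathcal L\ge(1+\bar a/\bar\lambda)^{-2}\operatorname{Tr}f(Z).$$
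Apply Proposition 4.3(a) and (4.1), choosing $\theta$ and $L$ as for $\lambda_0=1$. Then take $\lambda_0\ge1$ large compared with $\bar a$. ∎

Combining the two theorems gives the minimax error.

**Corollary 4.5.** *Let $1<p\le2$ and $\lambda_0>0$. For each $k$, take $n\ge k^3$, $\|g\|\le k$ and $\lambda_0k^{-p}\le\lambda\le k$. Let $\delta_k\to0$ with $\delta_k\ge k^{-4}$, and let $\mathcal A_k$ consist of the symmetric matrices with $|j^p\mu_j-1|\le\delta_k$ for all $j\le n$. Then, for either loss,*
$$
\inf_{k\text{-product algorithms}}\ \sup_{A\in\mathcal A_k}\mathbb E\,\mathcal L=(1+o(1))\,\mathcal R(k,\lambda)\qquad(k\to\infty).
$$
*For fixed $\lambda$, this is (1.2).*

*Proof.* Theorem 4.4(a) gives the lower bound. For the upper bound, every $A\in\mathcal A_k$ satisfies (3.5) once $k$ is large. Even on the exceptional event of Theorem 3.3, Algorithm 1 has loss at most
$$\|A\|_F^2/\lambda^2+\|g\|^2/\lambda\le Ck^3/\lambda^2 .$$
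By (2.1), $\mathcal R\ge ck^{1-2p}/\lambda^2$ for some $c>0$. Hence both the exceptional event and the mean term contribute $o(\mathcal R)$. ∎

## 5 Conclusion

For eigenvalue decay $j^{-p}$ with $1<p\le2$, and under the conditions of Corollary 4.5, the best error attainable from $k$ Hessian products is $\mathcal R(k,\lambda)$ to leading order. A block Krylov method attains it without any separation of the eigenvalues. Neither adaptive queries nor a covariance outside the low-rank family can improve the constant.

The upper bound holds for all $p>1/2$. We have not proved the unrestricted lower bound for $p>2$, where the congruence in Section 4.2 would reverse the monotonicity we need. We have proved no lower bound for $p\le1$. These cases remain open, as does the model in which products with $G$ and $G^\top$ may be used separately.

## Appendix A. Proofs of technical lemmas

**Proof of Lemma 2.2.** (a) Define
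$$\phi(x)=-\tfrac12\log(x^2+N^{-2})=\int_0^\infty\big(e^{-t/N}\cos xt-e^{-t}\big)\frac{dt}t .$$
Let $U_\phi$ and $\mathcal E_\phi$ be the potential of $\nu$ and the energy for this kernel. The measure $\nu_z-\nu$ has mass zero and a finite logarithmic moment, so the integral representation gives $\mathcal E_\phi(\nu_z-\nu)\ge D(\nu_z,\nu)^2$. Regularity gives
$$0\le U^\nu(x)-U_\phi(x)=\int_0^\infty\nu([x-r,x+r])\frac{N^{-2}\,dr}{r(r^2+N^{-2})}\le CN^{-1/2}.$$
Since $\log|x|\le-\phi(x)$ and $\phi(0)=\log N$,
$$2(L/N)^2\log\Delta(z)\le-\mathcal E_\phi(\nu_z)+\frac{L^2\log N}N .$$
Now use $-\mathcal E_\phi(\nu_z)=\mathcal E_\phi(\nu)-2\int U_\phi\,d\nu_z-\mathcal E_\phi(\nu_z-\nu)$ and $\mathcal E_\phi(\nu)\le\mathcal E(\nu)$.

(b) Subtract $f(R)$ and extend evenly to $\mathbb R$. The resulting functions form a compact subset of $C_0(\mathbb R)$. This set has a finite $\varepsilon/(4L)$-net of Schwartz functions with compactly supported Fourier transforms. For each function in the net, Parseval's identity and the Cauchy–Schwarz inequality bound the integral against $\nu'-\nu$ by a constant times $D(\nu',\nu)$. ∎

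**Proof of Lemma 2.3.** Regularity gives $L-v=\nu([0,\chi(v)])\le C\chi(v)^{1/2}$. By (2.3), $u_i\le3\Psi(v_i)$, so $z_i\ge3^{-p}\chi(v_i)$. This proves the lower bound on $z_i$. For $i<l$, the mean value theorem and $2+2/p\le6$ give
$$z_i-z_l\ge p\,z_l^{1+1/p}(u_l-u_i)\ge c\,\frac{l-i}N\Big(\frac{N-l+1}N\Big)^6. \tag{A.1}$$

Take any sequence of admissible tuples with $N\to\infty$. Then $z_{\lceil Nv/L\rceil}\to\chi(v)$ at every continuity point of $\chi$, which proves weak convergence.

Consider the step function on $(0,L)^2$ that equals $\log|z_i-z_l|$ on the off-diagonal grid cells and zero on the diagonal cells. Its integral is $2(L/N)^2\log\Delta(z)$. It converges almost everywhere to $\log|\chi(v)-\chi(v')|$, whose integral is $-\mathcal E(\nu)$. By (A.1), it has the integrable minorant
$$-C+\log|v-v'|+6\log(L-\max(v,v')).$$
Fatou's lemma completes the proof. ∎

**Proof of Lemma 3.1.** Let $\phi_i$ be the conditional expectation of $\phi^2$ given the first $i$ vectors. Given the first $i-1$ vectors, $\phi_i$ is a positive semidefinite quadratic form in the $i$th, with mean $\phi_{i-1}$. So $\phi_i/\phi_{i-1}$ is a convex combination of squares of standard normal variables.

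For a standard normal $\gamma$, we have $\mathbb E|\gamma|^{-1/2}\le1+4/\sqrt{2\pi}<e$. By convexity of $t^{-1/4}$, the conditional expectation of $(\phi_i/\phi_{i-1})^{-1/4}$ is therefore at most $e$. Iterating gives $\mathbb E(\phi^2/\mathbb E\phi^2)^{-1/4}\le e^m$. Markov's inequality gives the claim. ∎

**Proof of Lemma 4.1.** Let $\vartheta_t(\alpha)=(t/(t+\alpha))^{1/2}$. Then
$$-\int_0^\infty h_\alpha(x)\,\vartheta_t'(\alpha)\,d\alpha=\log(1+x/t). \tag{A.2}$$
Indeed, both sides vanish at $x=0$, and the derivative of the left side is
$$\frac{\sqrt t}{2\sqrt x}\int_0^x(t+\alpha)^{-3/2}(x-\alpha)^{-1/2}d\alpha=\frac1{x+t}.$$

If $p=2$, then $\Theta=\Theta(0)\vartheta_\eta$, and we take $\tau=0$. Otherwise, the substitution $t-\eta=(\alpha+\eta)u$ shows that $\Theta(\alpha)$ is a positive constant multiple of
$$\int_\eta^\infty(\alpha+t)^{-1/2}(t-\eta)^{-1/2-1/p}\,dt\qquad(p>2),$$
$$\int_\eta^\infty\big[(\alpha+\eta)^{-1/2}-(\alpha+t)^{-1/2}\big](t-\eta)^{-1/2-1/p}\,dt\qquad(1<p<2).$$
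Each integral converges in its stated range.

Let $d\tau$ be the same multiple of $t^{-1/2}(t-\eta)^{-1/2-1/p}dt$. Then
$$\Theta=\int\vartheta_t\,d\tau\quad(p>2),\qquad \Theta=\Theta(0)\vartheta_\eta+\int(\vartheta_\eta-\vartheta_t)\,d\tau\quad(1<p<2).$$
Differentiate and apply (A.2). The interchanges are justified because $\tau$ has finite mass away from $\eta$, and $\vartheta_\eta'-\vartheta_t'=O(t-\eta)$ near $\eta$. ∎

**Proof of Lemma 4.2.** Write $\rho=\rho_s$, $N=N_s$ and $\rho_x=k^{-1}\sum_i\delta_{x_i}$. By (2.2), $U^\rho+W=\ell+H$, where $\ell$ is constant and
$$H(x)=\int_{a(s)-\eta}^\infty h_\alpha(x)\,\xi(\alpha)\,d\alpha .$$
The function $H$ is nonnegative and vanishes on the support of $\rho$. It also satisfies $H(x)\ge\frac s2\log x-C$, so $\int_0^\infty e^{-kH}dx$ is bounded for large $k$.

Put $E_0=\frac12\mathcal E(\rho)+\int W\,d\rho$. Since $\ell N/k=\mathcal E(\rho)+\int W\,d\rho$, Lemma 2.2(a) gives
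$$
\log\Delta(x)-k\sum_iW(x_i)\le-k^2\Big(E_0+\tfrac12D(\rho_x,\rho)^2-o(1)\Big)-k\sum_iH(x_i). \tag{A.3}
$$
In particular, the normalizing constant is finite and at most $e^{-k^2(E_0-o(1))}$.

The tuple $(j_i/k)$ is admissible. By Lemma 2.3, the points $z_i=(j_i/k)^{-p}$ satisfy $z_i\ge ck^{-2}$. Hence $j_i\le Ck^{1+2/p}\le k^3$ for large $k$, because $p>1$. Also $z_i\le\chi(v_i)\le a(\theta)$. Weak convergence and $\int x\,d\rho\le\int_\theta^\infty a(u)\,du$ now give (b).

Consecutive points satisfy $z_i/z_{i+1}\ge1+k^{-3}$. On $\mathcal B_s$, each difference $x_i-x_l$ is therefore $(1+O(1/k))(z_i-z_l)$. By Lemma 2.3, the left side of (A.3) is at least $-k^2(E_0+o(1))$ throughout the box. The box has volume at least $k^{-Ck}$. Thus its unnormalized mass is at least $e^{-k^2(E_0+o(1))}$, which proves (a).

The normalizing constant is consequently $e^{-k^2(E_0+o(1))}$. Integrating (A.3) gives
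$$\mathbb G_s\big(D(\rho_x,\rho)>d\big)\le e^{-k^2(d^2/2-o(1))}.$$
For $f\in\mathcal F$, the function $f(\min(x,\bar a))$ is $2\bar a$-Lipschitz, is at most $f$, and equals $f$ on the support of $\rho$. Lemma 2.2(b) gives (c). ∎
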